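# PLANNING WITHOUT FUNCTION APPROXIMATION IN MARKOV DECISION PROCESSES OF BOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_p$-norm analysis of Approximate Value Iteration requires a small concentration coefficient and a function space that fits the iterates. We consider a class of problems with small concentration coefficients, and ask what it costs to solve them when no function space is given.

A Markov Decision Process has *width* $k$ if, once the initial state and the noise sequence are fixed, at most $k$ states can be reached at each date. Replacement, switching and storage problems with $k$ controlled levels have width at most $k$, whatever the uncontrolled process that drives them. We assume a finite action set $A$, rewards in $[0,1]$, and a simulator in which noise values can be replayed and states compared. Let $H$ be the effective horizon.

We prove that, for every fixed $k$, the optimal value at a state can be estimated within $\varepsilon$ in time quasi-polynomial in $H|A|/\varepsilon$. An $\varepsilon$-optimal policy has the same cost per decision. No smoothness, mixing or realizability is assumed. We also prove that polynomial time is impossible: at width 6 and $\varepsilon=1/H$, every algorithm needs $H^{\Omega(\log\log H)}$ simulator calls. When the width is of order $H$, the cost is exponential in $H$.

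**Key words.** Markov Decision Processes, Dynamic programming, Concentration coefficients, Exogenous noise, Optimal switching, Monte Carlo planning

**AMS subject classifications.** 90C40, 90C39, 65C05, 68Q25.

## 1. Introduction.

We study planning in discounted *Markov Decision Processes* (MDPs) whose state space is too large to enumerate.

Munos [9] proved that if every fit made by **Approximate Value Iteration** (AVI) has $L_{p,\mu}$ error at most $\varepsilon$, then the greedy policies satisfy
$$\limsup_n \|V^*-V^{\pi_n}\|_{p,\nu}\le \frac{2\gamma}{(1-\gamma)^2}\,C_2(\nu,\mu)^{1/p}\,\varepsilon. \tag{1.1}$$
The *concentration coefficient* $C_2(\nu,\mu)$ measures how far a controller can push the state distribution away from $\mu$. That paper illustrates its bounds on a replacement problem, and closes by asking for classes of problems in which the coefficients can be evaluated.

One such class consists of systems with $k$ controlled levels driven by an uncontrolled environment. Examples are a machine with $k$ degrees of wear, a plant with $k$ operating modes, and a store with $k$ inventory levels. The environment may have any dimension and may depend on its whole past. When it is stationary, the coefficients are at most $k$ (Section 2). However, (1.1) still requires a function space that can fit value functions of the environment, and in general none is available.

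**We show that for fixed $k$ these problems can be solved in quasi-polynomial time with no function space, and that for $k\ge 6$ they cannot be solved in polynomial time.** With $H=1/(1-\gamma)$ and the simulator described below, the results are as follows.

- For MDPs of width at most $k$, accuracy $\varepsilon$ costs at most $\exp\big(C_k(\log (H|A|/\varepsilon))^{2^{k+3}}\big)$ operations (Theorem 5.1).
- At width 6, accuracy $1/H$ requires $H^{\Omega(\log\log H)}$ calls. At width $k\ge6$ and small $\varepsilon$, it requires $2^{\Omega(\min(H,\,k\log(1/\varepsilon)))}$ calls (Corollary 6.2).

Sparse sampling [5] needs no function space, but its cost is exponential in $H$. Adaptive planners [4] improve on it for favorable instances. Multilevel methods [1] are polynomial in $1/\varepsilon$, with an exponent that is unbounded as $\gamma\to1$. Random grids [12] require known, regular transition densities.

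The closest earlier results concern particular problems in arbitrary environments. For optimal stopping with horizon $T$, Chen and Goldberg [3] obtain the cost $e^{O(\varepsilon^{-2})}T^{O(1/\varepsilon)}$. For online packing, Cetin, Chen and Goldberg [2] obtain error $\varepsilon T$ at a cost exponential in a power of $1/\varepsilon$. For general MDPs with exogenous noise, existing guarantees assume a realizable function class [8] or a small hindsight bias [15]. To our knowledge, no bound subexponential in both $H$ and $1/\varepsilon$ was known for arbitrary control problems with a fixed number of controlled states. In such problems decisions recur at every date, and each noise path carries exponentially many action sequences.

The proofs borrow several ideas. Evaluating a parallel algorithm lazily on a very large input is a technique of [11], also used in [2]. The price increases of Section 4.1 are inspired by parallel algorithms for positive linear programs [6]. The induction on the width is similar in spirit to factorization forests [14]. The lower bound combines secret sharing [13] with the way sum-check protocols propagate a false claim [7].

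Section 2 defines the width and relates it to the coefficients of [9]. Section 3 sets up computations on a sampled tree. Section 4 contains the main tool, a reduction from width $k$ to width $k-1$. The performance bound is proved in Section 5 and the lower bounds in Section 6.

**Preliminaries.** The state space $X$ is a measurable space and the action set $A$ is finite. The dynamics are
$$x_{t+1}=f(x_t,a_t,\omega_{t+1}),$$
where the noises $\omega_t$ are independent and identically distributed. The action $a_t$ is chosen before $\omega_{t+1}$ is seen. The reward is $r(x_t,a_t,\omega_{t+1})\in[0,1]$, and $f$ and $r$ are measurable. The discount factor is $\gamma=1-1/H$ with $H\ge2$. We write $V^\pi$, $V^*$ and $Q^*$ for the usual value functions.

An algorithm may draw a noise value, evaluate $f$ and $r$ at any $(x,a,\omega)$, and test two states for equality. In particular, it may use one noise value with several states and actions, as in [10]. Each of these steps counts as one operation, as does an arithmetic operation or a uniform random choice.

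## 2. Width and concentration coefficients.

DEFINITION 2.1. *Let $R_0=\{x\}$ and $R_{m+1}=\{f(y,a,\omega_{m+1}):y\in R_m,\ a\in A\}$. The **width** of the MDP is the supremum of $|R_m|$ over all $x$, all $m$ and all noise sequences.*

The coefficients $C_1(\nu,\mu)$ and $C_2(\nu,\mu)$ of [9] are weighted averages of $c(0)=1$ and the numbers
$$c(m)=\max_{\pi_1,\dots,\pi_m,\,y}\frac{(\nu P^{\pi_1}\cdots P^{\pi_m})(y)}{\mu(y)},\qquad m\ge1.$$

The width is a pathwise version of $c(m)$. To see this, suppose that the noise is discrete, append the noise history to the state, and let $\nu$ be a Dirac mass. The largest probability with which a policy reaches $(y,\omega_1,\dots,\omega_m)$ is $\Pr(\omega_1,\dots,\omega_m)$ if $y\in R_m$, and zero otherwise. The best $\mu$ for date $m$ is proportional to these numbers, so
$$\min_\mu c(m)=\mathbb E|R_m|. \tag{2.1}$$

**Illustration on a replacement problem.** A machine has a wear level $i\in\{1,\dots,k\}$. Its workload, operating cost and replacement price depend on an uncontrolled Markov process $z$. At each date the owner keeps, repairs or replaces it:
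$$z_{t+1}=f_1(z_t,\omega_{t+1}),\qquad i_{t+1}=f_2(z_t,i_t,a_t,\omega_{t+1}).$$
The width is at most $k$. If $z$ has an invariant law, let $\nu=\mu$ be its product with the uniform law on the levels. Then $c(m)\le k$ for all $m$. A corresponding observation for exogenous noise appears in [16]. Switching and storage problems have the same form.

## 3. Computing on a sampled tree.

In Sections 3 to 5, all implicit constants, including the degrees of polynomials, may depend on $k$ and on nothing else.

### 3.1. The sampled tree.

Consider a complete $N$-ary tree of depth $T$. Write $|u|$ for the depth of a node $u$, and $\mathbb E_u$ for the expectation along a uniformly random path from $u$ to a leaf.

Put independent noise values on the edges, and let $S(u)$ be the set of states reachable from $x$ with the noises leading to $u$. Define $v=0$ at the leaves. For $y\in S(u)$, define
$$v(u,y)=\max_{a}\frac1N\sum_{u'\text{ child of }u}\Big[\gamma^{|u|}r(y,a,\omega_{u'})+v\big(u',f(y,a,\omega_{u'})\big)\Big]. \tag{3.1}$$

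The following is the usual sparse sampling estimate [5].

LEMMA 3.1. *For an MDP of width at most $k$, there are $T$ and $N$, polynomial in $H|A|/\varepsilon$, such that $|v(\mathrm{root},x)-V^*(x)|\le\varepsilon/2$ with probability at least $7/8$. The same holds for $Q^*(x,a)$ if the first action is fixed to $a$.*

*Proof of Lemma 3.1.* Take $T=\lceil H\log(4H/\varepsilon)\rceil$. The set $S(u)$ is independent of the noises below $u$. By Hoeffding's inequality, for each triple $(u,y,a)$, the average of $r+\gamma V^*(f)$ over the children is within $\varepsilon/(4T)$ of $Q^*(y,a)$, except with probability $2\exp(-N\varepsilon^2/(8T^2H^2))$.

There are at most $N^Tk|A|$ triples, so a polynomial $N$ makes all these estimates hold with probability at least $7/8$. Backward induction then gives
$$|v(u,y)-\gamma^{|u|}V^*(y)|\le\gamma^TH+(T-|u|)\frac{\varepsilon}{4T}\le\frac\varepsilon2.$$
The argument is unchanged when the first action is fixed. □

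### 3.2. Programs.

The tree has exponential size. We describe algorithms as if they acted on all its nodes at once, and then evaluate only the part that is needed.

A *program* maintains a list of numbers at every node. In each *round* it extends the lists in one of two ways.

- **Local round.** The new entries at $u$ are computed from the lists at $u$, at its ancestors and at its children.
- **Averaging round.** For some entries $F$ stored at the leaves, every node $u$ receives numbers within a prescribed accuracy of $\mathbb E_uF$.

The number of rounds is fixed in advance. The program must be correct for all averaging errors within the prescribed accuracy. Several computations may run side by side in the same rounds.

Given a parameter $n\ge2$, a program is *polynomial* if its list lengths, its work per node and round, the magnitudes of its entries and its inverse accuracies are all $n^{O(1)}$.

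LEMMA 3.2. *Suppose $T,N,d\le n^{O(1)}$. For a polynomial program with $d$ rounds, one can compute in $n^{O(d)}$ operations a list which, with probability at least $7/8$, is the list at the root in a valid execution.*

*Proof of Lemma 3.2.* Imagine running the program on the whole tree. For each averaging round and each node $u$, average over $m$ fresh random leaves below $u$. These leaves are independent of the earlier rounds. The logarithm of the total number of estimates is polynomial. Hence Hoeffding's inequality and a union bound show that a polynomial $m$ makes the whole execution valid with probability at least $7/8$.

The list at a node after a round depends on the previous lists of at most $T+N+m+1$ nodes. Evaluate these recursively from the root. Draw each edge noise and each random leaf when it is first needed, and store it. This evaluates $O((T+N+m+1)^d)$ lists. A run that exceeds the resulting budget is stopped. □

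Ordinary backward induction takes order $T$ rounds. Our task is to use only a power of $\log n$.

### 3.3. Systems.

The induction will produce problems in which one action stands for a whole policy over many dates. We therefore use the following general setting.

A *system* consists of:

- a set $K$ of nodes, called *checkpoints*, which contains the leaves;
- a finite set of states $S(u)$ for each $u\in K$, empty at the leaves;
- a finite nonempty set of actions at each *position* $(u,i)$, $i\in S(u)$.

Let $u^+$ be the first checkpoint strictly below $u$ on a random path. An action $a$ specifies, as functions of $u^+$, a reward $r_a(u^+)$ and an outcome $o_a(u^+)\in S(u^+)\cup\{\partial\}$. The outcome $\partial$ is called an *exit* and ends the play.

The system has *width* at most $k$ if $|S(u)|\le k$ for all $u$. It has *size* $n$ if $T\le n$ and all rewards lie in $[-n,n]$. Its Bellman operator is
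$$\mathcal TZ(u,i)=\max_a\mathbb E_u\big[r_a(u^+)+Z(u^+,o_a(u^+))\big].$$

A function given only on positions is extended by $Z(u,\partial)=0$. In particular, for a constant $s$, **the function $Z-s$ still has exit value zero**. The value $v$ is the solution of $v=\mathcal Tv$.

A *supersolution* is a function $U$ on positions with $U\ge\mathcal TU$. Every supersolution dominates $v$, and a minimum of supersolutions is a supersolution.

A program knows $K$ and $S$, but it accesses the actions only through a third kind of round.

- **Backup round.** Given $Z$, possibly with nonzero exit values, the program obtains at every position an action that attains $\mathcal TZ$ within a prescribed accuracy. The rewards and outcomes of this action are written at the nodes $u^+$.

Problem (3.1) is a system in which every node is a checkpoint and the last step is an exit. Its backups take two local rounds.

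We will use three elementary facts.

1. A backup and an averaging compute $\mathcal TZ$ approximately, in $O(1)$ rounds. Each leaf first records, for each checkpoint above it, the quantity to be averaged.
2. Suppose $|\hat v-v|\le\eta$. A backup of $\hat v$ with accuracy $\eta$ loses at most $3\eta$ per step. It therefore gives a policy that is $3T\eta$-optimal from every position.
3. Suppose we delete some states, and replace each arrival $(u^+,o)$ by a new outcome and an additional reward, both depending only on $(u^+,o)$. We call this *rewiring*. A backup of $Z$ in the rewired system is a backup in the original system, applied to the additional reward plus $Z$ at the new outcome.

## 4. Reduction of the width.

PROPOSITION 4.1. *For every $k\ge0$, there is a polynomial program with backup rounds that computes, within $1/n$ at all positions, the value of any system of width at most $k$ and size $n$. It has $O(d_k)$ rounds, where*
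$$d_k=(\log n)^{8(2^k-1)}.$$

For $k=0$ there are no positions. For the rest of this section, let $k\ge1$ and assume the proposition for $k-1$. Replacing $n$ by a power of $n$ changes $d_{k-1}$ by a constant factor. We may therefore apply the induction hypothesis with any polynomial size and any inverse polynomial accuracy.

We first treat systems in which the controller cannot affect the time of exit. We then treat stretches of time in which exits are unlikely. Finally, we cut a general system into such stretches, in such a way that at most $k-1$ states need to be kept at each cut.

### 4.1. Closed systems.

A checkpoint is a *wall* if every action arriving there exits. A system is *closed* if exits occur only at walls.

LEMMA 4.2. *The value of a closed system of width at most $k$ and size $n$ can be computed within $1/n$ in $O(d_{k-1}\log^3n)$ rounds.*

*Proof of Lemma 4.2.* Fix a starting position $(u_0,i_0)$. Distinct nodes of the same depth have disjoint subtrees, so $Tk$ parallel copies of the following procedure handle all starting positions.

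Let $D$ consist of $u_0$ and the checkpoints below it that precede the first wall below $u_0$. A policy started at $(u_0,i_0)$ determines one state and one action at every $u\in D$. We call this a *track*. Let $\Gamma$ be $v(u_0,i_0)$ minus the expected return of the track. We show how to reduce $\Gamma$.

*Excursions and prices.* An *excursion* from $u\in D$ starts in the state of the track at $u$ and makes at least one step. It ends when it is again in the state of the track, or at a wall. Its *gain* is its total reward minus the reward of the track over the same steps.

Given prices $\lambda:D\to[0,\infty)$, charge $\lambda(u')$ for every checkpoint $u'$ from which the excursion makes a step. Let $g_\lambda(u)$ be the largest expected gain of an excursion from $u$, net of these charges. It is nonincreasing in $\lambda$, and $g_\lambda(u)\le2n^2-\lambda(u)$.

To compute $g_\lambda$, delete the states of the track and all states outside $D$. Turn arrivals on the track into exits, and subtract the prices and the rewards of the track. This rewired system has width at most $k-1$. By the induction hypothesis and one more backup for the first step, $O(d_{k-1})$ rounds give:

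- an estimate $\hat g_\lambda$ within $\eta$ of $g_\lambda$;
- a policy whose excursions are all $\eta$-optimal.

Put $J=\lceil\log_2(2n^2/\eta)\rceil$, and choose the inverse polynomial accuracy $\eta$ so that $(4T+2J+1)\eta\le1/(2n)$.

*Doubling the prices.* Start with $\lambda_0\equiv\eta$ and $D_{-1}=D$. For $m=0,\dots,J$, let
$$D_m=\{u\in D_{m-1}:\hat g_{\lambda_m}(u)>2\eta\},$$
and obtain $\lambda_{m+1}$ by doubling $\lambda_m$ on $D_m$. Then $\lambda_m=2^m\eta$ on $D_{m-1}$, so $D_J$ is empty. By monotonicity, the final prices
$$\lambda=\eta+\sum_{m<J}2^m\eta\,\mathbf 1_{D_m}$$
satisfy $g_\lambda\le3\eta$ everywhere.

Because the system is closed, every policy ends at the same wall as the track. Its play is a succession of at most $T$ excursions, which together make exactly one step from each node of $D$ on the path. Let $N_m$ be the expected number of nodes of $D_m$ on a random path from $u_0$. Applying this decomposition to an optimal policy gives
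$$\Gamma\le4T\eta+\sum_{m<J}2^m\eta N_m. \tag{4.1}$$

*A better track.* Define a policy $\pi_m$ as follows. When it is on the track at a node of $D_m$, it performs the excursion computed for $\lambda_m$. At the other nodes of the track it follows the track.

Each of these excursions has nonnegative expected gain net of the prices $\lambda_m$. Every node of $D_m$ on the path is either the start of such an excursion or lies inside one, and it has price $2^m\eta$. Thus $\pi_m$ improves on the track by at least $2^m\eta N_m$.

Estimate the returns of $\pi_0,\dots,\pi_{J-1}$ within $\eta$, and take the best as the new track. Their trajectories are computed in a local round. By (4.1), the new gap satisfies
$$\Gamma'\le\Gamma-\frac{\Gamma-4T\eta}{J}+2\eta.$$

Any initial track has $\Gamma\le2n^2$. After $\lceil J\log(4n^3)\rceil$ repetitions, $\Gamma\le(4T+2J)\eta+1/(2n)$. An estimate of the return of the track within $\eta$ is then within $1/n$ of $v(u_0,i_0)$. We have used the induction hypothesis $O(J^2\log n)=O(\log^3n)$ times in succession. □

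### 4.2. Blocks with unlikely exits.

Let $B\subseteq K$ contain the leaves. From a given position, a *block* is played until an exit occurs or until the first node of $B$ strictly below the start is reached. If that node is reached with an outcome other than $\partial$, a terminal payoff $Z$ is received.

For a policy $\pi$, let $R_\pi Z$ be the expected payoff of the block. Let $p_\pi$ be its probability of exit, counting an exit at the last node. Put $\Phi_BZ=\max_\pi R_\pi Z$.

The operator $\Phi_B$ is monotone and nonexpansive in the supremum norm, and $\Phi_Bv=v$. If $U$ is a supersolution, then $\Phi_BU\le U$ and $\Phi_BU$ is a supersolution. Finally,
$$R_\pi(Z-s)=R_\pi Z-(1-p_\pi)s. \tag{4.2}$$

LEMMA 4.3. *Consider a system of width at most $k$ and size $n$. Let $M\subseteq B$ contain all checkpoints without states. Let $Z$ and $\Delta>0$ be polynomially bounded, and put $w=\Phi_BZ$. Suppose that, at all positions outside $M$,*
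$$\Phi_B(Z-\Delta)\le w-\tfrac34\Delta, \tag{4.3}$$
*and that $w$ is known there within $\Delta/2$. Then $w$ and a nearly optimal block policy can be computed at all positions, to any inverse polynomial accuracy, in $O(d_{k-1}\log^4n)$ rounds.*

*Proof of Lemma 4.3.* By (4.2) and (4.3), every policy started outside $M$ satisfies
$$R_\pi Z\le w-(p_\pi-\tfrac14)_+\Delta. \tag{4.4}$$
In particular, an optimal policy has $p_\pi\le1/4$.

Suppose that $|G-w|\le e\le\Delta/2$ outside $M$. Fix a state $j(u)$ at each checkpoint $u\notin B$, and rewire the system as follows.

- Delete the states at the nodes of $M$.
- An arrival at $B$ receives its terminal payoff and exits.
- An exit at $u\notin B$ is replaced by an arrival in state $j(u)$, with additional reward $-G(u,j(u))$.

The new system is closed. Let $w_G$ be its value. Splitting the play at the first replaced exit gives
$$w_G=\max_\pi\Big\{R_\pi Z+\mathbb E\big[\mathbf 1\{\pi\text{ exits at some }u'\notin B\}\,(w_G-G)(u',j(u'))\big]\Big\}.$$

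We claim that $|w_G-w|\le3e/8$ outside $M$, and argue by backward induction on the depth. At deeper nodes, $|w_G-G|\le3e/2\le\Delta$. Hence (4.4) gives
$$w_G-w\le\max_{0\le p\le1}\big[\tfrac32ep-(p-\tfrac14)_+\Delta\big]\le\tfrac38e.$$
Using a policy that is optimal for $w$ gives $w_G-w\ge-3e/8$. This proves the claim.

Computing $w_G$ within $e/8$ by Lemma 4.2 therefore halves the error. Repeat this $O(\log n)$ times. Finally, back up the function equal to $Z$ on $B$ and to the estimate of $w$ elsewhere. This gives the values at $M$ and the required policy. □

### 4.3. Choice of the blocks.

Let $U$ be a known supersolution with $v\le U\le v+\delta$, where $1/n\le\delta\le2n^2$. Put
$$L=\lfloor\log_2T\rfloor+1,\qquad\Delta=\frac\delta L,\qquad\theta=\frac{\Delta}{20L},\qquad h=\frac\theta4.$$

The next lemma rests on an alternative. If a block passes constant shifts of $U$ through almost unchanged, then Lemma 4.3 applies to it. Otherwise, the block improves our knowledge of the value at one of its starting positions.

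LEMMA 4.4. *With $O(L)$ applications of Lemma 4.3, one can compute a set $M$ containing all checkpoints with fewer than $k$ states, and approximate to any inverse polynomial accuracy a supersolution $Y\le U$, such that:*

*(a) At all positions outside $M$, and for $0\le s\le\Delta$,*
$$|\Phi_M(U-s)-(U-s)|\le\Delta/10.$$

*(b) Each $u\in M$ with $k$ states has one **designated** position and a known number $\bar U\in\{U-h,U\}$ such that, at this position,*
$$v\le Y\le\bar U\le v+\delta-h.$$

*Proof of Lemma 4.4.* Let $K_\ell$ be the set of checkpoints whose number of strict ancestors in $K$ is divisible by $2^\ell$. Let $M_0$ be the set of checkpoints with fewer than $k$ states. We construct $M_0\subseteq\dots\subseteq M_L=M$. Write
$$B_\ell=M_\ell\cup K_\ell,\qquad\sigma_\ell=\delta-\ell\Delta,\qquad F_\ell(s)=\Phi_{B_\ell}(U-s)-(U-s).$$
By (4.2), $F_\ell(s)$ is nondecreasing in $s$. For $1\le\ell\le L$ we will maintain
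$$|F_\ell(s)|\le2\ell\theta\quad\text{outside }M_\ell,\qquad0\le s\le\sigma_{\ell-1}. \tag{4.5}$$

*The test at level $\ell<L$.* Compute $F_\ell(0)$ and $F_\ell(\sigma_\ell)$ with error at most $h$. For $\ell=0$ this takes one backup, since $B_0=K$.

For $\ell\ge1$, apply Lemma 4.3 with the sets $M_\ell\subseteq B_\ell$ and with $Z=U$ or $Z=U-\sigma_\ell$. Its hypotheses follow from (4.5), because $\sigma_\ell+\Delta=\sigma_{\ell-1}$ and $2\ell\theta\le\Delta/10$. The initial estimate is $Z$ itself.

Form $M_{\ell+1}$ by adding each $u\notin M_\ell$ that has a position where the estimate of $F_\ell(0)$ is below $-2h$, or the estimate of $F_\ell(\sigma_\ell)$ is above $2h$. Designate one such position. At the remaining nodes, monotonicity gives
$$|F_\ell(s)|\le\theta\quad\text{outside }M_{\ell+1},\qquad0\le s\le\sigma_\ell. \tag{4.6}$$

*Proof of (4.5) at level $\ell+1$.* Fix $s\in[0,\sigma_\ell]$, and put
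$$Z=U-s,\qquad W=\Phi_{B_\ell}Z,\qquad B'=M_{\ell+1}\cup K_\ell.$$
Let $Z'$ equal $W$ on $B'\setminus B_\ell$ and $Z$ elsewhere. By dynamic programming, $\Phi_{B'}Z'=W$. Also $|Z'-Z|\le2\ell\theta$. This follows from (4.5) if $\ell\ge1$, and $B'\setminus B_\ell$ is empty if $\ell=0$.

Along a path, the nodes of $K_\ell$ alternate between those in $K_{\ell+1}$ and those outside it. So from a node of $B'\setminus B_{\ell+1}$, the next node of $B'$ belongs to $B_{\ell+1}$. It follows that $\Phi_{B_{\ell+1}}Z'=W$ on $B'\setminus B_{\ell+1}$. Hence
$$\Phi_{B_{\ell+1}}Z'=\Phi_{B'}Z'',$$
where $Z''$ equals $W$ on $B'\setminus B_{\ell+1}$ and $Z'$ elsewhere.

The set $B'\setminus B_{\ell+1}$ lies in $B_\ell$ and outside $M_{\ell+1}$, so (4.6) gives $|Z''-Z'|\le\theta$. Outside $M_{\ell+1}$ we conclude that
$$|\Phi_{B_{\ell+1}}Z-Z|\le\|Z-Z'\|_\infty+\|Z''-Z'\|_\infty+|W-Z|\le2(\ell+1)\theta.$$

*Proof of (a).* Since $2^L>T$, no node of $K_L$ has a checkpoint above it. Thus $\Phi_{B_L}=\Phi_M$. As $\sigma_{L-1}=\Delta$ and $2L\theta=\Delta/10$, statement (a) is (4.5) at level $L$.

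*Proof of (b).* Let $Y=\min_{\ell<L}\Phi_{B_\ell}U$. This is a supersolution, and the tests compute it to any desired accuracy. Consider a position designated at level $\ell$.

If it was designated by the first test, then $F_\ell(0)<-h$. So $Y\le U-h\le v+\delta-h$, and we take $\bar U=U-h$.

Otherwise $F_\ell(\delta)\ge F_\ell(\sigma_\ell)>h$. Since $v\ge U-\delta$ everywhere,
$$v=\Phi_{B_\ell}v\ge\Phi_{B_\ell}(U-\delta)>U-\delta+h,$$
and we take $\bar U=U$. □

### 4.4. The reduced system.

We now take $M$ as the set of checkpoints and remove the designated states. Lemma 4.4 lets us solve blocks only for terminal payoffs close to $U$, whereas the induction hypothesis may request arbitrary backups. We deal with this by allowing the controller to buy and sell states at prices close to $U$.

*Proof of Proposition 4.1.* Start from the supersolution $U(u,i)=n(T-|u|)$, with $\delta=2n^2$. We describe one step that reduces $\delta$.

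Apply Lemma 4.4. The *reduced system* has checkpoints $M$, and its states are the non-designated ones. Its width is at most $k-1$. An action consists of a block policy, played up to the next node $u'$ of $M$, followed by a trade at $u'$:

- A controller arriving in the designated state must sell it for $\bar U$.
- A controller arriving in another state $j$ may keep it, or sell it for $U(u',j)-h$.
- A controller who has sold, or who exited during the block, may buy a non-designated state $j$ for $U(u',j)$. If no state is bought, the outcome is $\partial$.

The reward of the action is the sum of the block's rewards and the net proceeds of the trade. The reduced system has polynomial size.

*Backups of the reduced system.* Given an arbitrary $Z$, define at the nodes of $M$
$$z(u)=\max\Big\{Z(u,\partial),\ \max_{j\text{ not designated}}\big[Z(u,j)-U(u,j)\big]\Big\},$$
$$Z^\circ(u,j)=\begin{cases}\bar U&\text{if }j\text{ is designated},\\ \max\{Z(u,j)-z(u),\ U(u,j)-h\}&\text{otherwise.}\end{cases}$$
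With the best trade, arriving with no state is worth $z(u)$, and arriving in state $j$ is worth $z(u)+Z^\circ(u,j)$. The expectation of $z$ does not depend on the policy. A backup therefore amounts to maximizing $R_\pi Z^\circ$.

By construction, $U-h\le Z^\circ\le U$. Outside $M$, Lemma 4.4(a) gives
$$\Phi_M(Z^\circ-\Delta)\le U-\tfrac9{10}\Delta,\qquad|\Phi_MZ^\circ-U|\le h+\tfrac1{10}\Delta.$$
Since $h\le\Delta/80$, Lemma 4.3 applies with $B=M$ and initial estimate $U$. Thus every backup of the reduced system costs one application of Lemma 4.3, followed by a local round to record the rewards and outcomes.

*Value of the reduced system.* Let $v'$ be this value. Let $Z^\circ$ now correspond to $Z=v'$, and put $W=\Phi_MZ^\circ$.

Backward induction shows that $v'\le U$. Indeed, if this holds at deeper nodes, then $z=0$ there, and so $v'=W\le\Phi_MU\le U$. Consequently $z=0$ everywhere. At non-designated positions of $M$ we have $v'=W$ and $Z^\circ=\max(W,U-h)$.

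A second backward induction, using Lemma 4.4(b) and $U-h\le v+\delta-h$, gives $v\le Z^\circ\le v+\delta-h$ on $M$. Hence, at all positions,
$$v\le W\le v+\delta-h. \tag{4.7}$$

*The new supersolution.* Put $U'=\min(W,Y)$. We have $W=\mathcal T\tilde W$, where $\tilde W$ equals $Z^\circ$ on $M$ and $W$ elsewhere. Now $\tilde W\ge Y$ at designated positions, and $\tilde W\ge W$ at all others. So $\tilde W\ge U'$, which gives $W\ge\mathcal TU'$. Also $Y\ge\mathcal TY\ge\mathcal TU'$. Thus $U'$ is a supersolution, and $U'\le v+\delta-h$ by (4.7).

Compute $v'$ by the induction hypothesis. Form $Z^\circ$ from this estimate, and compute $W$ by Lemma 4.3. This gives $\hat U$ within $\eta=h/(4T+2)$ of $U'$. The function
$$\hat U(u,i)+2\eta(T-|u|)$$
is an exact supersolution, since the added term decreases by at least $2\eta$ at each step. It exceeds $v$ by at most $\delta-h/2$, and we take it as the next $U$.

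*Number of rounds.* Each step multiplies $\delta$ by $1-1/(160L^2)$, so $O(\log^3n)$ steps bring it below $1/n$. Each step applies Lemma 4.3 at most $O(\log n+d_{k-1})$ times. The total number of rounds is
$$O\big(\log^3n\cdot(\log n+d_{k-1})\cdot d_{k-1}\log^4n\big)=O(d_{k-1}^2\log^8n)=O(d_k).$$

The depth to which subroutines are nested depends only on $k$. Each level of nesting increases sizes, inverse accuracies and the number of parallel copies polynomially. The program is therefore polynomial. □

## 5. Performance bounds.

THEOREM 5.1. *For every $k$ there is a constant $C_k$ with the following property. Consider an MDP of width at most $k$, with rewards in $[0,1]$, accessed through the simulator of Section 1. For $\varepsilon\in(0,1)$, put*
$$\mathcal N=\exp\Big(C_k\big(\log(H|A|/\varepsilon)\big)^{2^{k+3}}\Big).$$

*(i) For every state $x$ and every $\beta\in(0,1)$, a randomized algorithm estimates $V^*(x)$ within $\varepsilon$, with probability at least $1-\beta$, in at most $\mathcal N\log(2/\beta)$ operations.*

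*(ii) There is a randomized stationary policy $\pi$, computable in at most $\mathcal N$ operations per decision, such that*
$$\|V^*-V^\pi\|_\infty\le\varepsilon.$$

Unlike (1.1), this bound contains no approximation error. The state space enters only through the cost of one simulator operation.

*Proof of Theorem 5.1.* Take the tree of Lemma 3.1. The states and transitions at a node are obtained from the noises above it in polynomially many operations. Problem (3.1) is a system of width at most $k$, and its backups are local rounds.

Apply Proposition 4.1 with $n$ polynomial in $H|A|/\varepsilon$ and at least $\max(T,N,|A|,2/\varepsilon)$. Evaluate the program at the root by Lemma 3.2. With probability at least $3/4$, the result is within $\varepsilon$ of $V^*(x)$. The cost is
$$n^{O(d_k)}=\exp\big(O((\log n)^{2^{k+3}-7})\big).$$
The median of $O(\log(2/\beta))$ independent runs proves (i).

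For (ii), estimate every $Q^*(x,a)$ at the current state in the same way, within $\varepsilon/(4H)$ and with total failure probability at most $\varepsilon/(2H^2)$. Choose an action with the largest estimate, using fresh randomness at each decision. Then
$$V^*(x)-\mathbb E_{a\sim\pi(x)}Q^*(x,a)\le\frac{\varepsilon}{2H}+H\frac{\varepsilon}{2H^2}=\frac\varepsilon H.$$
Summing these losses with discounting gives $V^*-V^\pi\le\varepsilon$. The additional cost is absorbed by enlarging $C_k$. □

## 6. Lower bounds.

We now show that the cost in Theorem 5.1 cannot be made polynomial, even when the dynamics are fully known.

THEOREM 6.1. *Let $q\ge3$ be prime. Let $D,L\ge1$ and $j\ge0$ be integers with $DL\le H$ and $j^2q^j\le L$. There is a family of finite MDPs of width at most $2q$, with $q$ actions and common dynamics, that has the following property. Suppose*
$$\varepsilon<\frac18\Big(\frac{q-2}{q-1}\Big)^{2D}.$$
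*Any algorithm that estimates the optimal value of the initial state within $\varepsilon$, with probability at least $2/3$ on every member, makes on some member at least*
$$\tfrac13\max(2,j/2)^D$$
*evaluations of the reward in expectation.*

*Proof of Theorem 6.1.* Put $T=DL$, and divide time into $D$ *epochs* of length $L$. The noise is uniform on $\mathbb F_q\setminus\{0\}$.

*The instances.* Each noise word $u$ of length less than $T$ has a *slope* $s(u)\in\mathbb F_q$. Words have *labels*, defined by
$$b(\emptyset)\in\{0,1\},\qquad b(u\omega)=b(u)+s(u)\,\omega.$$

We draw an instance at random. The label $b(\emptyset)$ is uniform on $\{0,1\}$. For each word $u$ that starts an epoch, draw $m(u)$ uniformly in $\{0,\dots,L-1\}$. The extensions of $u$ by exactly $m(u)$ letters receive uniform slopes. The other extensions of $u$ within that epoch have slope zero. All draws are independent.

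A state consists of the noise word $u$, a register $c\in\mathbb F_q$, and one bit. An action $a\in\mathbb F_q$ replaces $c$ by $c+a\omega$, where $\omega$ is the next noise. The bit enforces a limit of one nonzero action per epoch, and further actions in that epoch are treated as zero.

At a word of length $T$ the reward is $\mathbf 1\{c=b(u)\}$, and the process then enters an absorbing state. All other rewards are zero. Initially $u=\emptyset$, $c=0$, and no nonzero action has been used. The width is at most $2q$.

*The two values.* If $b(\emptyset)=0$, the policy $a=s(u)$ keeps $c=b(u)$. The optimal value is then $\gamma^T$.

Suppose that $b(\emptyset)=1$. The discrepancy $c-b(u)$ starts at a nonzero value and changes by $(a-s(u))\omega$ at each step. On any path, at most $2D$ steps have $a\ne s(u)$. At each of them, a nonzero discrepancy stays nonzero with conditional probability at least $\rho=(q-2)/(q-1)$. The optimal value is therefore at most $\gamma^T(1-\rho^{2D})$.

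Since $\gamma^T\ge1/4$, an estimate within $\varepsilon$ determines $b(\emptyset)$.

*Removing an epoch.* Call an algorithm *of level $d$* if it queries the labels of words of length $dL$. A reward evaluation can be answered from one such label with $d=D$, so the given algorithm yields one of level $D$. Let $\Lambda=\max(2,j/2)$.

We claim that an algorithm of level $d\ge1$, with $Q$ expected queries on the random instance, can be simulated exactly by one of level $d-1$ with at most $Q/\Lambda$ expected queries.

The simulator draws the numbers $m(u)$ for the words $u$ of length $(d-1)L$ itself. Consider a query $y$ extending such a word $u$. Let $w$ be its prefix of length $|u|+m(u)$, and let $\omega$ be the next letter. The true answer is $b(u)+s(w)\omega$. The simulator proceeds as follows.

- For the first query through $w$, it returns a fresh uniform element of $\mathbb F_q$.
- For a later query through $w$ with the same letter $\omega$, it repeats that answer.
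- For a query through $w$ with a different letter, it *opens* $u$. That is, it queries $b(u)$ if it has not already done so. It then recovers $s(w)$ from the first answer and replies accordingly.

Since $\omega\ne0$, the map from $s(w)$ to the first answer is a bijection for every value of $b(u)$. So the first answer is uniform and independent of $b(u)$ and of the past, and the simulation is exact. Its cost is the number of opened words.

Opening $u$ takes at least two queries below $u$, so the expected cost is at most $Q/2$.

For the other bound, let $j\ge1$. Opening $u$ requires two queries whose longest common prefix has length exactly $|u|+m(u)$. Work in the original experiment, and fix all randomness except $m(u)$ and the slopes below $u$. Whether the algorithm ever queries below $u$ is then determined.

If it does, its first $j$ queries below $u$ form one of at most $q^j$ sequences, since each answer has $q$ possible values. Each sequence has at most $j$ branching depths. These possibilities are fixed independently of $m(u)$. Hence $u$ is opened within these queries with probability at most $jq^j/L\le1/j$.

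In expectation, at most $Q$ words $u$ receive a query, and at most $Q/j$ receive more than $j$ queries. The expected cost is thus at most $2Q/j$. This proves the claim.

*Conclusion.* Applying the claim $D$ times gives an algorithm of level 0 that reads $b(\emptyset)$ with probability at most $Q\Lambda^{-D}$. It succeeds with probability at most $\frac12+\frac12Q\Lambda^{-D}$. Success probability $2/3$ therefore requires $Q\ge\Lambda^D/3$. □

COROLLARY 6.2. *There is an absolute constant $c>0$ such that estimating the optimal value at one state, with probability at least $2/3$, requires in the worst case:*

*(i) at least $H^{c\log\log H}$ expected calls, for width 6, three actions, $\varepsilon=1/H$ and all sufficiently large $H$;*

*(ii) at least $\frac13\,2^{c\min(H,\,k\log(1/\varepsilon))}$ expected calls, for width $k\ge6$, at most $k/2$ actions and $\varepsilon\le2^{-8}$.*

*Proof of Corollary 6.2.* For (i), apply Theorem 6.1 with
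$$q=3,\qquad D=\lfloor\log_4H\rfloor-2,\qquad L=\lfloor H/D\rfloor,\qquad j=\lfloor\tfrac12\log_3L\rfloor.$$

For (ii), let $q$ be the largest prime not exceeding $k/2$, so that $q\ge k/4$. Take $L=1$, $j=0$ and
$$D=\Big\lfloor\min\Big(H,\ \frac{q-2}{2}\log\frac1{16\varepsilon}\Big)\Big\rfloor\ge1.$$
Then $\rho^{2D}\ge e^{-2D/(q-2)}\ge16\varepsilon$, and Theorem 6.1 applies. □

**Can the width be replaced by its mean?** In view of (2.1), one might hope that Theorem 5.1 holds when only $\mathbb E|R_m|$ from the initial state is bounded. It does not.

Take the instances above with $L=1$, $D=\lfloor H\rfloor$ and a prime $q$ between $2H$ and $4H$. Add an initial step that enters the instance with probability $1/(2q)$ and otherwise goes to the absorbing state. Then $\mathbb E|R_m|\le2$ for all $m$, and the two values differ by $\Omega(1/H)$. Distinguishing them still takes $2^{\Omega(H)}$ calls.

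## 7. Conclusion.

A pathwise bound on the concentration of an MDP is enough for near-optimal planning in quasi-polynomial time, given a simulator whose noise can be replayed. This covers every control problem with a fixed number of controlled states in an arbitrary simulable environment. From width 6 on, polynomial time requires additional structure, such as the function space assumed by AVI.

The result concerns worst-case complexity, and the algorithm is not meant for practical use. The two bounds do not match. At $\varepsilon=1/H$, with fixed $k\ge6$ and a fixed number of at least three actions, the logarithm of the optimal cost lies between orders $\log H\log\log H$ and $(\log H)^{2^{k+3}}$. Closing this gap remains open, as does the question of whether that logarithm is polynomial in both $k$ and $\log H$.
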